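# From Feasibility Tests to Joint Certificates: A Tight Quadratic Law for Selective Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective predictor can be deployed once a sample certifies its selected risk, its acceptance probability and its utility. Proving that a deployable predictor *exists* can take far fewer examples than certifying a particular one. We determine how large this gap can be. Every distribution-free test of existence with $n$ examples and level $\delta$ can be converted into a joint certifier with $O(n^2\log|\mathcal Y|/\log(1/\delta))$ examples, where $\mathcal Y$ is the label set. The certifier succeeds on every distribution on which the test has high power. It meets all three targets to within $\widetilde O(1/\sqrt{n\pi})$, where $\pi$ is the acceptance floor. The test is used as a black box, the loss may be non-monotone, and the bound involves no grid size or complexity of a policy class. A matching lower bound shows that the sample size is optimal up to an absolute constant. As a consequence, every distribution-free lower confidence bound on the oracle utility is nearly attained by an explicit certified policy once the sample size is squared. For risk tests that remain valid under drift, the conversion needs no extra examples.

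## 1 Introduction

A selective predictor may decline to answer [2, 3]. Write $A$ for the indicator that it answers, $L$ for the loss, $v$ for the value of an answer and $c$ for the cost of abstaining. Its behaviour is summarised by

$$
R_{\rm sel}=\frac{\mathbb E[AL]}{\mathbb E[A]},\qquad p_{\rm acc}=\mathbb E[A],\qquad U_{\rm dep}=\mathbb E[Av-c(1-A)].
$$

Yu and Liu [1] certify all three quantities for a policy selected from a finite grid. Their strongest utility guarantee compares that policy with an external oracle. The comparison is informative only if the oracle's set of policies is non-empty, and they prove non-emptiness by certifying members on held-out data.

Existence can also be proved without a member. Suppose there are $N$ equally likely inputs, and repeated inputs always carry the same label. About $\sqrt N$ examples then prove that an accurate policy exists, although almost none of its answers are known. A certifier may therefore return INFEASIBLE on the very sample that proves the task feasible. The operator needs to know how much more data will turn that proof into a deployable policy. Union bounds give no general answer, since the policy whose existence was proved may lie in an arbitrarily large class.

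We show that squaring the sample size always suffices, and that nothing less does. The certifier maintains a forecast of the labels. If the forecast implies that the task is infeasible, the test distinguishes real labels from simulated ones. This evidence lowers the forecast's expected log loss by order $\log(1/\delta)/n$. The log loss starts at $\log|\mathcal Y|$, so this can happen only a bounded number of times.

**Contributions.**

1. **Quadratic law (Theorem 1).** Any $n$-example feasibility test yields a joint certifier with at most $51n^2\log|\mathcal Y|/\log(1/\delta)$ examples. The guarantee holds distribution by distribution. Polynomially many calls to the test suffice (Corollary 5).
2. **Attainment of the oracle (Corollary 6).** Any utility that can be proved to be available can be certified for an explicit policy. This includes every distribution-free bound on the Bayes error.
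3. **Matching lower bound (Theorem 7).** The dependence on $n$, $\delta$ and $|\mathcal Y|$ is simultaneously optimal.
4. **Regime separation (Proposition 8).** A risk test that is valid under drift converts with the same sample, level and power.

**Organisation.** Section 2 reviews earlier work. Section 3 gives the model and the algorithm. Section 4 states and proves the results. Section 5 discusses their scope, and Section 6 concludes.

## 2 Related Work

Table 1 compares results that relate a proof of existence to the construction of a predictor.

| Work | Starts from | Distributions covered | Conclusion |
|---|---|---|---|
| Grid certificates [1, 4, 5] | tests of individual policies | all | cost grows with the grid |
| Value estimation [9, 10] | specific estimators | linear models | square-root savings occur |
| Refutation [13, 14] | any test against random labels | all labellings that fit a class | polynomial reduction |
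| Relatively smart learning [12] | guarantees certified from unlabelled data | realisable | quadratic overhead |
| **This paper** | **any feasibility test** | **each one where the test has power** | **tight quadratic reduction, three constraints** |

*Table 1. Positioning of the result.*

### 2.1 Selective risk control

Learn then Test [4] and selective conformal procedures [1, 5] calibrate a family of policies specified in advance. Liu et al. [6] study the cost of an acceptance floor under covariate shift. Cieślak and Czyżewski [7] give near-optimal bounds for auditing interval menus at a fixed floor. These results concern particular families or tests.

### 2.2 Testing with fewer examples than learning

Kearns and Ron [8] showed that testing for a good hypothesis can be cheaper than learning one. In linear models of dimension $d$, under conditions on the design, the best achievable performance can be estimated from about $\sqrt d$ examples [9, 10]. Lee and Barber [11] use repeated inputs for distribution-free inference when the support is smaller than $n^2$. Dughmi and Pour [12] find a quadratic overhead in realisable learning, relative to guarantees certified from unlabelled data. Our tests read labels, and no model or hypothesis class is assumed.

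### 2.3 From distinguishers to predictors

Vadhan [13] and Kothari and Livni [14] turn refutation algorithms into learners by a hybrid argument and boosting. Boosting changes the data distribution, so their tests need power on a whole family of distributions.

Improving a forecast until no distinguisher separates it from reality is the idea behind uniform hard-core and pseudoentropy theorems [15, 16] and outcome indistinguishability [17]. Vadhan and Zheng [16] also measure progress by relative entropy. Our passage from forecasts to constrained decisions follows decision calibration and omniprediction [18, 19]. The averaging of sequential predictive distributions is classical [20]. The hard instance in Theorem 7 uses Blom's key distribution scheme [21].

**Positioning.** A hybrid argument would give a polynomial bound for our problem, but a wasteful one. It leaves an advantage of order $1/n$, which boosting pays for with order $n^2$ rounds of $n$ examples each. We telescope a log-likelihood instead and need only order $n$ rounds. To our knowledge, the resulting tight law is new even for binary classification without abstention.

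## 3 Problem, Setup, and Algorithm

### 3.1 Problem and notation

Examples $(X,Y)$ have an unknown law $P$ on $\mathcal X\times\mathcal Y$. The input space is any measurable space. A finite action set $\mathcal D$ contains the abstention $\perp$, and $A(d)=\mathbf 1\{d\ne\perp\}$. The other actions may be labels, prediction sets or risk thresholds. A *policy* $h$ is a measurable, possibly randomised, map from $\mathcal X$ to $\mathcal D$.

### 3.2 The three deployment quantities

The operator specifies targets $R_{\rm sel}\le\alpha$, $p_{\rm acc}\ge\pi$ and $U_{\rm dep}\ge u$. Define

$$
F=(F_1,F_2,F_3)=\big(A(\alpha-L),\ A,\ A(v+c)\big),\qquad b=(0,\ \pi,\ u+c).
$$

Let $F^h(x,y)$ be the average of $F(x,y,d)$ over the action chosen by $h$ at $x$. Then $h$ meets the targets under a law $Q$ exactly when $\mathbb E_QF^h\ge b$ coordinatewise. We call $Q$ *feasible* if some policy does so. We abbreviate $p_h=\mathbb E_PF_2^h$.

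### 3.3 Tests and certifiers

A *feasibility test* is a measurable map $\phi:(\mathcal X\times\mathcal Y)^n\to[0,1]$, read as the probability of declaring the law feasible. Its *power* at $P$ is $\mathbb E_{P^n}\phi$. A *certifier* returns either a policy or INFEASIBLE.

### 3.4 Assumptions

**Assumption 1 (Data).** Examples are i.i.d., and $2\le|\mathcal Y|<\infty$.

**Assumption 2 (Boundedness).** The functions $L(x,y,d)\in[0,1]$ and $v(x,y,d)\in[0,V]$ are known and measurable. Utility is scaled so that $c\ge0$ and $V+c\le1$. The targets satisfy $\alpha\in[0,1]$, $\pi\in(0,1]$ and $u\in[-c,V]$.

**Assumption 3 (Level).** For a given $\delta\in(0,0.1]$, we have $\mathbb E_{Q^n}\phi\le\delta$ for every infeasible $Q$ with the same input marginal as $P$.

Every distribution-free test satisfies Assumption 3. So does every distribution-free test of whether a given grid or class contains a policy meeting the targets, because its null hypothesis is larger.

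Set

$$
\ell=\log\frac1\delta,\quad K=\Big\lceil\frac{50\,n\log|\mathcal Y|}{\ell}\Big\rceil,\quad J=\binom{n+2}{2},\quad
\varepsilon=\sqrt{\frac{\log(12KJ/\delta^2)}{n\pi}},\quad \gamma=18\varepsilon. \tag{1}
$$

**Assumption 4 (Sample size).** $\gamma\le1$.

A test may ignore extra examples. We can therefore increase $n$ to meet Assumption 4 or to reach any smaller tolerance.

### 3.5 Algorithm

A *forecast* is a positive conditional distribution $q(y\mid x)$. Let $\mathcal W$ be the set of the $J$ probability vectors in $\mathbb R^3$ whose entries are multiples of $1/n$. For $w\in\mathcal W$, define the policy that is optimal for $q$ at prices $w$:

$$
h_{q,w}(x)=\arg\max_{d\in\mathcal D}\ \sum_y q(y\mid x)\,w\cdot F(x,y,d).
$$

Ties are broken in a fixed order. Put $G_w=w\cdot F^{h_{q,w}}$ and

$$
e_w(x,y)=\frac{\exp(-\varepsilon G_w(x,y))}{\sum_{y'}q(y'\mid x)\exp(-\varepsilon G_w(x,y'))}.
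$$

The evidence against $q$ in a batch of $n$ examples is

$$
\Psi(x_{1:n},y_{1:n})=1+\frac{\phi(x_{1:n},y_{1:n})}{\delta}+\frac1J\sum_{w\in\mathcal W}\prod_{i=1}^n e_w(x_i,y_i). \tag{2}
$$

The second term detects a forecast that wrongly rules out every policy. The third detects a forecast that overrates its own policies.

For $0\le t\le n$, average out the labels after position $t$:

$$
M_t(x_{1:n},y_{1:t})=\sum_{y_{t+1:n}}\Psi(x_{1:n},y_{1:n})\prod_{i>t}q(y_i\mid x_i).
$$

Given a batch $(X_i,Y_i)_{i\le n}$, let $X^{t,x}$ be its input sequence with $X_t$ replaced by $x$. The updated forecast is

$$
q^+=\frac1n\sum_{t=1}^n q^{(t)},\qquad
q^{(t)}(y\mid x)=q(y\mid x)\,\frac{M_t\big(X^{t,x},(Y_{1:t-1},y)\big)}{M_{t-1}\big(X^{t,x},Y_{1:t-1}\big)}. \tag{3}
$$

Each $q^{(t)}(\cdot\mid x)$ sums to one by the definition of $M_{t-1}$.

**Algorithm 1 (certifier built from $\phi$).** The input is $K$ independent batches of $n$ examples.

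1. Let $q_0$ be uniform on $\mathcal Y$.
2. For $k=1,\dots,K-1$, obtain $q_k$ from $q_{k-1}$ by applying (3) to batch $k$.
3. Form the candidate set $\mathcal C=\{h_{q_k,w}:0\le k<K,\ w\in\mathcal W\}$.
4. On batch $K$, compute the empirical means $\widehat F^h$, and write $\widehat p_h=\widehat F_2^h$.
5. Return any mixture $h$ of candidates satisfying the linear constraints
$$
\widehat F_j^h\ \ge\ b_j-4\varepsilon(\widehat p_h+\pi),\qquad j=1,2,3. \tag{4}
$$
If there is none, return INFEASIBLE.

The algorithm needs no knowledge of the input marginal or of where the test has power.

## 4 Quadratic Law and Regime Separation

### 4.1 Main result

**Theorem 1 (Quadratic law).** Under Assumptions 1–4, Algorithm 1 uses at most

$$
\frac{51\,n^2\log|\mathcal Y|}{\log(1/\delta)}
$$

examples and has the following properties.

*(i) Validity.* With probability at least $1-\delta$, it returns INFEASIBLE or a policy satisfying

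$$
R_{\rm sel}\le\alpha+\gamma,\qquad p_{\rm acc}\ge(1-\gamma)\pi,\qquad U_{\rm dep}\ge u-\gamma. \tag{5}
$$

This holds for every $P$, even if Assumption 3 fails.

*(ii) Power.* If $\phi$ has power at least $0.9$ at $P$, then with probability at least $0.9$ the algorithm returns a policy satisfying (5).

The tolerance $\gamma$ has the same $1/\sqrt{n\pi}$ form as the risk margin in [1].

### 4.2 Failure ledger

Call a forecast $q$ *good* for $P$ if

$$
\mathbb E_PG_w\ \ge\ w\cdot b-\varepsilon\,(p_{h_{q,w}}+\pi)\qquad\text{for every }w\in\mathcal W. \tag{6}
$$

The proof has two failure events.

| Event | Probability | Affects |
|---|---|---|
| An empirical mean in step 4 is inaccurate | $\le\delta/2$ | validity and power |
| None of $q_0,\dots,q_{K-1}$ is good | $\le0.05$ | power only |

### 4.3 Log-loss lemma

Write $\mathcal L(q)=\mathbb E_P[-\log q(Y\mid X)]\ge0$. Since $1\le\Psi\le1+1/\delta+e^{\varepsilon n}$, every forecast in Algorithm 1 has finite log loss.

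**Lemma 2 (Evidence lowers log loss).** For a fixed forecast $q$ of finite log loss and a batch drawn from $P^n$,

$$
\mathbb E\,\mathcal L(q^+)\ \le\ \mathcal L(q)-\frac1n\,\mathbb E\log\frac{\Psi}{M_0}.
$$

*Proof.* The function $q^{(t)}$ does not depend on $(X_t,Y_t)$. That example is therefore a fresh test point for it, and

$$
\mathbb E\,\mathcal L(q^{(t)})=\mathbb E\big[-\log q^{(t)}(Y_t\mid X_t)\big]
=\mathcal L(q)-\mathbb E\log\frac{M_t(X_{1:n},Y_{1:t})}{M_{t-1}(X_{1:n},Y_{1:t-1})}.
$$

By convexity, $\mathcal L(q^+)\le\frac1n\sum_t\mathcal L(q^{(t)})$. The logarithms telescope, and $M_n=\Psi$. ∎

### 4.4 Evidence lemma

**Lemma 3 (A bad forecast produces evidence).** Suppose $\phi$ has power at least $0.9$ at $P$, and $q$ is not good. Then $\mathbb E\log(\Psi/M_0)\ge0.4\,\ell$.

*Proof.* Let $Q$ be the law that draws $X$ from the marginal of $P$ and then draws $Y$ from $q(\cdot\mid X)$. Since $\sum_yq(y\mid x)e_w(x,y)=1$,

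$$
M_0(X_{1:n})=2+\delta^{-1}\,\mathbb E_{Q^n}[\phi\mid X_{1:n}].
$$

*Case A: $Q$ is infeasible.* The inputs have the same law under $P$ and $Q$, so Assumption 3 gives $\mathbb EM_0\le3$. By Jensen's inequality, $\mathbb E\log M_0\le\log3$. Concavity in $\phi\in[0,1]$ gives $\log\Psi\ge\log(1+\phi/\delta)\ge\phi\,\ell$. Hence

$$
\mathbb E\log(\Psi/M_0)\ge0.9\,\ell-\log3\ge0.4\,\ell,
$$

where the last step uses $\ell\ge\log10$.

*Case B: $Q$ is feasible.* Take $w$ violating (6), and write $h=h_{q,w}$. Some policy meets the targets under $Q$, and $h$ maximises the conditional $Q$-mean of $w\cdot F$ at every input. Thus $\mathbb E_QG_w\ge w\cdot b$, and

$$
\mathbb E_QG_w-\mathbb E_PG_w>\varepsilon(p_h+\pi).
$$

As a function of $y$, $G_w(x,y)$ ranges over an interval of length at most $A(h(x))$. Hoeffding's lemma gives

$$
\log e_w(x,y)\ \ge\ \varepsilon\Big(\sum_{y'}q(y'\mid x)G_w(x,y')-G_w(x,y)\Big)-\frac{\varepsilon^2A(h(x))}8 .
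$$

Taking means under $P$,

$$
\mathbb E_P\log e_w\ge\varepsilon^2(p_h+\pi)-\varepsilon^2p_h/8\ge\varepsilon^2\pi .
$$

Keeping only this $w$ in (2) gives $\mathbb E\log\Psi\ge n\varepsilon^2\pi-\log J$. Also $M_0\le2+1/\delta\le2/\delta$. By (1),

$$
\mathbb E\log(\Psi/M_0)\ge\log(12KJ/\delta^2)-\log(2J/\delta)\ge\ell. \qquad ∎
$$

### 4.5 Certification lemma

**Lemma 4 (Validity and inclusion).** Condition on the first $K-1$ batches. With probability at least $1-\delta/2$, both of the following hold.

- *Validity:* every mixture satisfying (4) satisfies (5).
- *Inclusion:* if some $q_k$ with $k<K$ is good, then (4) has a solution.

*Proof.* Fix a candidate $h$ and let $f=F_j^h$. Its range has length at most one, and $\mathbb Ef^2\le p_h$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\mathbb Ee^{\pm\varepsilon(f-\mathbb Ef)}\le e^{\varepsilon^2p_h}$. By Chernoff's bound,

$$
\big|\widehat F_j^h-\mathbb E_PF_j^h\big|\le\varepsilon(p_h+\pi) \tag{7}
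$$

fails with probability at most $2e^{-n\varepsilon^2\pi}$. There are at most $3KJ$ pairs $(h,j)$, so the total failure probability is at most $\delta/2$.

Assume (7) holds for all candidates. It extends to all mixtures by linearity. Its case $j=2$ gives

$$
(1-\varepsilon)(p_h+\pi)\le\widehat p_h+\pi\le(1+\varepsilon)(p_h+\pi). \tag{8}
$$

*Validity.* Recall that $\varepsilon\le1/18$. By (4), (7) and (8),

$$
\mathbb E_PF_j^h\ge b_j-6\varepsilon(p_h+\pi),\qquad j=1,2,3.
$$

For $j=2$ this gives $p_h\ge\pi(1-6\varepsilon)/(1+6\varepsilon)$. Hence $p_h\ge(1-\gamma)\pi$ and $p_h\ge\pi/2$. It follows that $6\varepsilon(p_h+\pi)\le\gamma p_h$. The case $j=1$ now gives $R_{\rm sel}\le\alpha+\gamma$, and the case $j=3$ gives $U_{\rm dep}\ge u-\gamma$.

*Inclusion.* Let $q$ be good. Define $s_j(h)=\mathbb E_PF_j^h-b_j+\varepsilon(p_h+\pi)$, which is affine under mixing. Every probability vector $w$ is within $\ell_1$-distance $4/n$ of some $w'\in\mathcal W$. Since $|\mathbb E_PF_j^h-b_j|\le1$, condition (6) implies $w\cdot s(h_{q,w'})\ge-4/n$.

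By the minimax theorem for finite games, some mixture $h$ of the policies $h_{q,w'}$ has $s_j(h)\ge-4/n$ for all $j$. Moreover $n\varepsilon\pi\ge n\varepsilon^2\pi\ge4$. Therefore $\mathbb E_PF_j^h\ge b_j-2\varepsilon(p_h+\pi)$. By (7) and (8),

$$
\widehat F_j^h\ge b_j-3\varepsilon(p_h+\pi)\ge b_j-4\varepsilon(\widehat p_h+\pi). \qquad ∎
$$

### 4.6 Proof of Theorem 1

Assumption 4 implies $n\log|\mathcal Y|\ge\ell$. Hence the sample size $Kn$ satisfies the stated bound. Part (i) is the validity statement of Lemma 4, whose proof uses no property of $\phi$.

For part (ii), let $\tau$ be the first $k<K$ for which $q_k$ is good, and let $\tau=K$ if there is none. For the analysis only, define $q_K$ by one further update on an independent batch. On the event $\{\tau>k\}$, Lemmas 2 and 3 give

$$
\mathbb E\big[\mathcal L(q_{k+1})\mid\text{batches }1,\dots,k\big]\le\mathcal L(q_k)-\frac{0.4\,\ell}{n}.
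$$

Sum over $k<K$ and use $\mathcal L(q_0)=\log|\mathcal Y|$:

$$
0\le\mathbb E\,\mathcal L(q_\tau)\le\log|\mathcal Y|-\frac{0.4\,\ell}{n}\,\mathbb E\tau .
$$

Markov's inequality gives $\mathbb P(\tau=K)\le2.5\,n\log|\mathcal Y|/(\ell K)\le0.05$. By Lemma 4, the algorithm returns a policy satisfying (5) with probability at least $0.95-\delta/2\ge0.9$. ∎

**Corollary 5 (Polynomial time).** After doubling $K$ and the sample bound, Theorem 1 holds for an implementation that makes $\mathrm{poly}(n,|\mathcal Y|,1/\delta)$ calls to $\phi$, both in training and per deployed input. Its remaining work is polynomial in these quantities and $|\mathcal D|$.

*Proof.* Only the $\phi$-term of $M_t$ lacks a closed form. In each round, draw and store $r$ label sequences from $\prod_iq(\cdot\mid X_i)$. Estimate that term from their entries after position $t$, and define $q^{(t)}$ by normalising $q(y\mid x)\widehat M_t$ over $y$. This function still does not depend on $(X_t,Y_t)$.

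The estimate $\widehat M_t$ and its normaliser are unbiased for $M_t$ and $M_{t-1}$. Both are at least one and have standard deviation at most $1/(2\delta\sqrt r)$. The logarithm is 1-Lipschitz on $[1,\infty)$, so Lemma 2 holds with an extra term $1/(\delta\sqrt r)$. Taking $r=\lceil(5n/(\delta\ell))^2\rceil$ leaves progress $0.2\,\ell/n$ per round.

Because the simulated labels are stored, evaluating all the forecasts at one input takes at most $Kn|\mathcal Y|r$ calls. Step 5 is a linear program. ∎

### 4.7 The utility leg: attaining the oracle

Let $U^*(Q)$ be the supremum of $U_{\rm dep}$ over *all* policies with $R_{\rm sel}\le\alpha$ and $p_{\rm acc}\ge\pi$ under $Q$, with $\sup\emptyset=-\infty$.

**Corollary 6 (Provable utility is attainable).** Let $\widehat U$ be any statistic of $n$ examples with $Q^n\{\widehat U>U^*(Q)\}\le\delta\le0.1$ for all $Q$. Replace $J$ by $(n+1)J$ in the formula for $\varepsilon$, and suppose Assumptions 1, 2 and 4 hold. Then there is a certifier with the sample size of Theorem 1 and the following properties.

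- With probability at least $1-\delta$, it returns INFEASIBLE, or a policy and a level $\hat u$ satisfying (5) with $u=\hat u$.
- For every $P$ and $u_0\in[-c,V]$ with $P^n\{\widehat U>u_0\}\ge0.9$, it returns such a pair with $\hat u\ge u_0-1/n$, with probability at least $0.9$.

*Proof.* If $Q$ is infeasible at level $u$, then $U^*(Q)\le u$. So $\phi_u=\mathbf 1\{\widehat U>u\}$ satisfies Assumption 3.

Run Algorithm 1 on the same batches for each $u=-c+i/n\le V$, where $i=0,1,\dots$. Return the result for the largest $u$ at which (4) is solvable. The enlarged $\varepsilon$ makes (7) hold in all runs at once with probability at least $1-\delta/2$. For power, only the run at the largest grid level $u\le u_0$ needs a good forecast. ∎

For example, let the actions be labels, and take $\alpha=\pi=1$, $c=0$ and $v=\mathbf 1\{d=y\}$. Then $U^*$ is the Bayes accuracy. Whatever accuracy a distribution-free bound establishes from $n$ examples with probability $0.9$, an explicit classifier attains it to within $\widetilde O(n^{-1/2})$ from $O(n^2\log|\mathcal Y|)$ examples.

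### 4.8 Lower bound

**Theorem 7 (The law is tight).** Let $\delta\le0.1$, let $n\ge40000\,\ell$ be even, and let $D\ge1$ be an integer. Put $N=\lfloor n^2/(40000\,\ell)\rfloor$. There is a problem with $|\mathcal Y|=2^D$, $\alpha=1/20$, $\pi=3/4$ and $u=-c$, together with a family $\mathcal P$ of laws, such that:

*(a)* One $n$-example test satisfies Assumption 3 and has power at least $0.9$ at every $P\in\mathcal P$.

*(b)* For $D=1$, that test has level $\delta$ at every infeasible law, whatever its input marginal.

*(c)* Any algorithm that returns a policy with $R_{\rm sel}\le1/6$ and $p_{\rm acc}\ge1/2$, with probability at least $0.8$ at every $P\in\mathcal P$, needs more than

$$
\frac{ND}{8}=\Omega\Big(\frac{n^2\log|\mathcal Y|}{\log(1/\delta)}\Big)
$$

examples.

*Proof.* An input is a pair $(i,\xi)$ consisting of a *cell* $i\in\{1,\dots,N\}$ and a nonzero vector $\xi\in\mathbb F_2^D$. Labels lie in $\mathbb F_2^D$. The actions are the labels and $\perp$, and the loss is zero-one.

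A law in $\mathcal P$ is specified by symmetric matrices $S_1,\dots,S_N$ over $\mathbb F_2$. It draws the input uniformly and sets $y=S_i\xi$.

Two examples $(i,\xi,y)$ and $(i,\xi',y')$ in the same cell *clash* if $\xi'^{\top}y\ne\xi^{\top}y'$. By symmetry of $S_i$, there are no clashes under $\mathcal P$. Let $k=\lceil80\,\ell\rceil$. The test declares feasibility when at least $k$ cells are repeated and no two examples clash.

Every infeasible law has Bayes error greater than $\alpha$. Otherwise the Bayes rule, answering everywhere, would meet the targets.

*Part (a), level.* Let $Q$ be infeasible with uniform inputs, and let $\beta_i$ be its Bayes error within cell $i$. Draw two independent examples from that cell, and let $\tilde y$ be a second, independent label for $\xi$.

We have $\mathbb P(y\ne\tilde y)\ge\beta_i$. When $y\ne\tilde y$, the vector $\xi'$ satisfies $\xi'^\top y\ne\xi'^\top\tilde y$ with probability at least $1/2$. In that event, one of $(i,\xi,y)$ and $(i,\xi,\tilde y)$ clashes with $(i,\xi',y')$. By symmetry, two examples in cell $i$ clash with probability at least $\beta_i/4$.

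Given that $k'\ge k$ cells are repeated, they form a uniformly random subset. Given all cell indices, the examples are independent. Maclaurin's inequality bounds the average of $\prod_i(1-\beta_i/4)$ over subsets of size $k'$ by $(1-\alpha/4)^{k'}\le\delta$.

*Part (a), power.* Since $2\le n\le N$, the number of repeated cells has mean at least

$$
N\binom n2N^{-2}(1-1/N)^{n-2}\ge\frac{n^2}{11N}\ge2k.
$$

Occupancy counts are negatively associated [24], so the variance is at most the mean. By Chebyshev's inequality, fewer than $k$ cells are repeated with probability at most $2/k\le0.1$.

*Part (b).* For $D=1$, a clash is a cell observed with both labels. Let $Q$ be any infeasible law, and set $\mu_i=\min\{Q(i,0),Q(i,1)\}$. Then $\sum_i\mu_i>\alpha$. Call cell $i$ *heavy* if $\mu_i\ge\alpha/(2N)$. The heavy cells have total $\mu$-mass at least $\alpha/2$.

In the first half of the sample, mark a heavy cell when it appears with label $0$. While the marked $\mu$-mass is below $\alpha/4$, each example marks a new cell with probability at least $\alpha/4$. By Chernoff's bound, except with probability $e^{-\alpha n/64}$, the final marked mass is at least

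$$
\min\Big\{\frac\alpha4,\ \frac{\alpha n}{16}\cdot\frac{\alpha}{2N}\Big\}=\frac{\alpha^2n}{32N}.
$$

Each example in the second half then creates a clash with at least this probability. The probability of no clash is therefore at most

$$
e^{-\alpha n/64}+e^{-\alpha^2n^2/(64N)}\le2e^{-\alpha^2n^2/(64N)}\le2e^{-1.5\ell}\le\delta .
$$

*Part (c).* Draw the symmetric matrices independently and uniformly. Condition on $T\le ND/8$ examples and on the algorithm's randomness. Call $(i,\xi)$ *determined* if $\xi$ lies in the span of the vectors observed in cell $i$. If that cell holds $t_i$ examples, the determined fraction of it is at most

$$
\min\Big\{1,\frac{2^{t_i}-1}{2^D-1}\Big\}\le\frac{t_i}D .
$$

So determined inputs have total probability at most $T/(ND)\le1/8$.

For an undetermined input, choose $\omega$ orthogonal to the observed span with $\omega^\top\xi=1$. The map $S_i\mapsto S_i+\omega\omega^\top$ preserves the posterior and changes the label $S_i\xi$. Every answer at that input is thus wrong with posterior probability at least $1/2$.

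If the returned policy has $p_{\rm acc}\ge1/2$, at least three quarters of its accepted mass is undetermined. Its error rate on that part lies in $[0,1]$ and has posterior mean at least $1/2$. That rate is therefore at least $1/4$ with probability at least $1/3$, and then $R_{\rm sel}\ge3/16>1/6$. The success probability averaged over $\mathcal P$ is at most $2/3$. ∎

When $n$ is a sufficiently large multiple of $\log(n\log|\mathcal Y|/\delta)$, we have $\gamma\le1/10$, and (5) implies the requirement in (c). Theorems 1 and 7 then match up to an absolute constant.

### 4.9 Regime separation: tests that lose nothing

The test in Theorem 7 compares examples with one another, which relies on their having a common law. For the risk constraint, the gap disappears when the test does not rely on this. The proof combines the supermartingale representation of such tests [22] with online-to-batch averaging [23].

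**Proposition 8 (Lossless conversion).** Let $\mathcal X$ and the policy set $\Pi$ be finite. Suppose

$$
\mathcal N=\{Q:\mathbb E_QF_1^h\le0\text{ for all }h\in\Pi\}
$$

contains a law of full support. Suppose also that $\mathbb E\phi\le\delta$ whenever the conditional law of each example, given the earlier ones, lies in $\mathcal N$. Then the same $n$ examples determine a mixture $\bar h$ of $\Pi$ such that, for every $P$,

$$
\mathbb E_{P^n}\big[\phi\cdot\mathbf 1\{\mathbb E_PF_1^{\bar h}\le0\}\big]\le\delta .
$$

Returning $\bar h$ with probability $\phi$ thus certifies $R_{\rm sel}<\alpha$ with exactly the power of the test. The mixture also inherits any acceptance and utility bounds shared by the members of $\Pi$.

*Proof.* Define $B_n=\phi$ and, backwards, $B_{t-1}=\max_{Q\in\mathcal N}\mathbb E_QB_t$, where the mean is over example $t$. The hypothesis gives $B_0\le\delta$.

If $B_{t-1}>0$, linear programming duality supplies stakes $\kappa_{t,h}\ge0$, depending only on earlier examples, with

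$$
B_t\le B_{t-1}\Big(1+\sum_h\kappa_{t,h}F_1^h(X_t,Y_t)\Big).
$$

If $B_{t-1}=0$, full support forces $B_t=0$, and we take zero stakes.

Put $m_t=\sum_h\kappa_{t,h}\mathbb E_PF_1^h$. Since $1+m_t\le e^{m_t}$, the process $B_t\exp(-\sum_{i\le t}m_i)$ is a supermartingale under $P$. Hence $\mathbb E[\phi\exp(-\sum_tm_t)]\le\delta$.

Let $\bar h$ weight each $h$ in proportion to $\sum_t\kappa_{t,h}$, or arbitrarily if all stakes vanish. Then $\mathbb E_PF_1^{\bar h}\le0$ implies $\sum_tm_t\le0$, which proves the claim. ∎

## 5 Discussion

**Lower bounds for audits.** Theorem 1 also transfers lower bounds. Suppose that finding a policy within tolerance $\gamma_0\le1$, with probability $0.9$, requires $T$ examples on some family of laws. Then every level-$\delta$ test with power $0.9$ on that family and $\gamma\le\gamma_0$ has

$$
n\ \ge\ \sqrt{\frac{T\log(1/\delta)}{51\log|\mathcal Y|}} .
$$

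The family needs no convexity, symmetry or closure property.

**Scope and limitations.** Algorithm 1 returns a mixture of policies derived from learned forecasts, which need not belong to any grid that the test examined. It meets the targets up to $\gamma$ rather than exactly. The label set must be finite, although it need only record what the test, the loss and the value read.

The factor $\log|\mathcal Y|$ is necessary under Assumption 3. We do not know whether all of it is needed when the test must be valid under every input marginal. For binary labels the law is tight in both senses. The constants are not optimised, and we report no experiments.

## 6 Conclusion

A distribution-free proof that a deployable selective predictor exists can always be turned into a certified predictor, up to a small tolerance. If the proof takes $n$ examples at level $\delta$, the certificate takes order $n^2\log|\mathcal Y|/\log(1/\delta)$, and some problems require that many. The same law limits how far any provable oracle utility can exceed what can be deployed.

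## References

[1] X. Yu and J. Liu. A joint finite-sample certificate for adaptive selective conformal risk control. arXiv:2606.08517, 2026.

[2] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[3] Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.

[4] A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan and L. Lei. Learn then Test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.

[5] Y. Xu, W. Guo and Z. Wei. Selective conformal risk control. arXiv:2512.12844, 2025.

[6] J. Liu, D. Qiao, Y. Zhang and X. Chen. Certify or refuse: A cross-model map for selective risk control with coverage floors under covariate shift. arXiv:2608.10893, 2026.

[7] D. Cieślak and A. Czyżewski. The price of choice in selective prediction. arXiv:2610.29067, 2026.

[8] M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *J. Comput. Syst. Sci.*, 2000.

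[9] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[10] W. Kong, G. Valiant and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

[11] Y. Lee and R. F. Barber. Distribution-free inference for regression: Discrete, continuous, and in between. *NeurIPS*, 2021.

[12] S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. Preprint, 2026.

[13] S. Vadhan. On learning vs. refutation. *COLT*, 2017.

[14] P. K. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.

[15] T. Holenstein. Key agreement from weak bit agreement. *STOC*, 2005.

[16] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

[17] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum and G. Yona. Outcome indistinguishability. *STOC*, 2021.

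[18] S. Zhao, M. P. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*, 2021.

[19] L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. *ICML*, 2023.

[20] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[21] R. Blom. An optimal class of symmetric key generation systems. *EUROCRYPT*, 1984.

[22] A. Ramdas, J. Ruf, M. Larsson and W. M. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.

[23] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.

[24] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 1998.
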